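# Exact binary autoencoder with arbitrary binary weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Osaulenko's binary autoencoder has $\{0,1\}$ weights with the same number of ones in every row, a transposed decoder, and one threshold per layer that is chosen anew for each input. We ask how small the hidden layer can be if the weights are chosen in the best way and all $n$-bit inputs must be reconstructed exactly. If the fraction of ones in a row stays away from 0 and 1, then every weight matrix needs $n^2/(\log n)^{C}$ hidden neurons for large $n$. This holds for threshold and k-winners-take-all activation, with no restriction on the sparsity of the hidden layer. Random weights need only $O(n^2)$ neurons, so learning dense weights saves at most a polylogarithmic factor. For a fixed number $d\ge2$ of ones per row the answer is different: the optimal size in the threshold model is $\Theta(n^{3/2})$, and an explicit matrix attains it.

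## 1 Introduction

The olfactory circuit of a fruit fly sends a short input through nearly random binary connections into a much wider layer [2]. Osaulenko [1] turned this circuit into an autoencoder by decoding with the transposed weights. In his experiments the error vanishes once the hidden layer is wide enough, provided that both thresholds are tuned to the input. The weights remain random, and learning is left for future work.

How much of this width is the price of randomness? Could learned or designed weights do with far fewer neurons? Does a sparse hidden layer help?

This paper answers these questions for exact reconstruction of all inputs with dense weights, the regime of the main experiments in [1]. No such matrix beats a random one by more than a power of a logarithm. The only earlier bound we know that applies to every matrix is the counting bound of about $n$ neurons. It is raised here to $n^{2-o(1)}$, and the exponent 2 is optimal.

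Some assumption on the weights is necessary, since the identity matrix is an exact autoencoder. We also find the optimal order of the width in the threshold model for every fixed number of ones per row.

The main text gives the statements and the ideas. Complete proofs are in the appendix.

## 2 The threshold and k-winners-take-all models

Write $n,m,d$ for the parameters $N_x,N_y,a_w$ of [1]. The matrix $W\in\{0,1\}^{m\times n}$ has exactly $d$ ones in each row. For an input $x\in\{0,1\}^n$, the threshold model computes
$$y=\theta(Wx-t_y),\qquad x^r=\theta(W^Ty-t_x),$$
where $\theta$ is the indicator of $[0,\infty)$ and $t_y,t_x$ are scalars. The k-winners-take-all (kWTA) model computes
$$y=\mathrm{kWTA}(Wx,a_y),\qquad x^r=\mathrm{kWTA}(W^Ty,a_x^r).$$
Here $\mathrm{kWTA}(z,a)$ marks the $a$ largest entries of $z$, with ties broken by a fixed rule.

We say that $W$ *reconstructs* $x$ if $x^r=x$ for some values of the two parameters. These values may depend on $x$ in any way. The matrix is *exact* if it reconstructs every input.

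## 3 On dense weights

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\alpha\le1/2$, $n\ge n_0(\alpha)$ and $\alpha n\le d\le(1-\alpha)n$. If $W$ reconstructs every input with $\lfloor n/2\rfloor$ ones, in either model, then*
$$m\ge \frac{n^2}{(\log n)^C}.$$

A routine union bound shows that this is nearly attained.

**Proposition 2.** *In the same range of $d$, let $W$ have $m\ge128n^2/\alpha^2$ independent uniformly random rows with $d$ ones. Then $W$ is exact in both models with probability $1-o(1)$.*

Here is an outline of the proof of Theorem 1. Regard the average of $W^Ty$ as a smooth function of the mean of a random input. After centering, its Jacobian is close to a combination of $m$ fixed rank-one matrices, one for each neuron. The curvature of the activation forces the Jacobian in direction $g$ to correlate with $gg^T-\mathrm{Id}$. But these matrices spread over about $n^2$ dimensions. If $m\ll n^2$, the Jacobian must therefore have large rows, and moving the input along such a row overturns an output bit. At two special thresholds the curvature vanishes, and second derivatives are used instead.

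This defeats one fixed threshold, while the network chooses its threshold after seeing the input. Two more steps are needed:

- Most input bits are frozen so that every usable threshold, however extreme, sees a well-spread set of rows.
- The remaining bits are biased so as to maximize a product of determinants. This lets one input defeat all thresholds together.

## 4 On sparse weights

**Theorem 3.** *Let $d\ge2$ and $n\ge16d^2$. In the threshold model, the smallest number of rows of an exact matrix satisfies*
$$\frac{n\sqrt{n-1}}{2d^2}\le m\le 4^d\,n^{3/2}.$$

The construction uses only $t_y=1$ and $t_y=d$, which make every hidden neuron an OR gate or an AND gate. Each input neuron is attached to $O(\sqrt n)$ blocks of $2d-3$ other input neurons, and any two share a block. A majority vote inside the shared block shows that OR and AND cannot both fail on one input.

## 5 Related works

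Melkman, Guo, Ching, Liu and Akutsu [3] and Akutsu and Melkman [4] study threshold autoencoders for a given set of vectors, with unrestricted and untied weights. Theorem 5 of [3] implies that $O(n^{3/2})$ neurons with $\pm1$ weights give all $n$-bit inputs distinct codes. Those authors suggest that decoding is the bottleneck. Theorem 1 measures the cost of decoding with tied dense binary weights.

Alemi and Abbara [5] estimate how many random patterns a random encoder with a learned decoder can store. Shevchenko, Kögler, Hassani and Mondelli [6] bound the average squared error of two-layer autoencoders on Gaussian data at proportional width. Both works concern typical inputs.

The transposed decoder is the linear estimator of one-bit compressed sensing [7]. Mazumdar and Sangwan [8] analyze it for one binary signal and a Gaussian matrix. Proposition 2 is the same kind of calculation, followed by a union bound. Lower bounds for all measurement matrices are known for sparse support recovery [9]. They cannot exceed $n$, because the identity matrix is allowed there.

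Several ideas come from elsewhere. The dimension count was suggested by Petrenjuk's inequality, that a nontrivial 4-design on $n$ points has at least $\binom n2$ blocks [10]. The determinant step adapts the maximal-volume principle [11], with a penalty as in Ekeland's principle [12]. Pairwise intersecting sets of size about $\sqrt n$ are familiar from quorum systems [13].

## 6 Questions and discussion

The exponent $C$ given by the proof is very large, so Theorem 1 says nothing at the size of a fly's circuit. Can the logarithms be removed?

The optimal width has exponent $3/2$ for fixed $d\ge2$ and exponent 2 for dense rows. Where does it change? The construction stops being useful when $d$ is of order $\log n$, but Theorem 1 does not reach that range.

The proof uses tied weights and a single ranking of the overlaps $Wx$. It does not cover the binary matching pursuit of [1], whose encoder uses feedback from the reconstruction. Can that extra computation make dense weights exact at nearly linear width?

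## 7 Appendix

### 7.1 Mathematical analysis: notation and tools

Through Section 7.5, $W$ satisfies the hypothesis of Theorem 1, $n$ is large, and we assume $m\le n^2$. Put
$$\lambda=\log n,\quad \mu=\lambda^{-7},\quad \varepsilon=\mu^3,\quad \tau=\lambda^{-30},\quad \rho=(m/n^2)^{1/4}.$$
We write $X\lesssim Y$ if $X\le\lambda^CY$ for an absolute $C$ and all $n\ge n_0(\alpha)$. The symbol $\tilde O(Y)$ denotes a quantity of absolute value $\lesssim Y$. The goal is $\rho\gtrsim1$.

Constants in $O(\cdot)$ may depend on $\alpha$. *Negligible* means $n^{-\omega(1)}$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. The standard normal density, distribution function and tail are $\varphi,\Phi,Q$. The monic Hermite polynomials are $He_q$.

Besides elementary concentration inequalities, we use the following results.

**(Z)** Let $Z$ be a sum of independent centered vectors in $\mathbb R^2$ of length at most $L$. For each $x>0$, it can be coupled with a centered Gaussian $G$ of the same covariance so that $P(|Z-G|>x)\le Ce^{-cx/L}$. This is Zaitsev's theorem [14] combined with Strassen's coupling theorem.

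**(G)** Suppose $\sum_i|a_i\cdot\omega|\le\Gamma$ for all $\omega\in[-1,1]^N$. Then some probability vector $\pi$ satisfies $\sum_l(\sum_is_ia_{il})^2/\pi_l\le4\Gamma^2$ for all $s_i\in[-1,1]$. This is Grothendieck's factorization theorem [15].

**(E)** Take two finite measures on $\mathbb R$ of equal mass, with Fourier transforms $f,g$, the second having density at most $k$. For every $\theta_0>0$, their distribution functions differ by at most
$$C\int_{-\theta_0}^{\theta_0}\frac{|f-g|}{|\theta|}\,d\theta+\frac{Ck}{\theta_0}.$$
Also, let $Z$ be a sum of independent centered terms bounded by $L$, with variance $\sigma^2\in[1/2,2]$. Then $|Ee^{\mathrm i\theta Z}-e^{-\sigma^2\theta^2/2}|\le CL|\theta|^3e^{-c\theta^2}$ for $|\theta|\le c/L$. Both are in [16, Chapter V].

**(H)** Outside an event of negligible probability, a vector-valued Gaussian polynomial of degree at most 3 has norm $\lesssim$ its $L^2$ norm. This follows from hypercontractivity [17].

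A binary vector $y$ is an *$\eta$-cut of the numbers $(x_i)$ at $t$* if $y_i=1$ whenever $x_i>t+\eta$ and $y_i=0$ whenever $x_i<t-\eta$.

### 7.2 The thresholds

The first lemma freezes most of the input and sorts the usable thresholds into a few windows.

**Lemma 4.** *There are a set $R$ of at most $n$ coordinates, vectors $v_1,\dots,v_m\in\{0,\pm\gamma\}^R$ with $\gamma\lesssim n^{-1/2}$ and $\big||v_i|-1\big|\le\tau^8$, and at most $\tau^{-10}$ windows. Each window consists of a set $I$ of rows, a number $k\ge\max(1,|I|)$, biases $|\beta_i|\le6\lambda$ for $i\in I$, an offset $o\in\mathbb R^R$ and an order $p\in\{2,3\}$. They satisfy:*

**(W1)** *In every window, $|o|_1\lesssim k$, and $|\sum_{i\in I}s_iv_i|\lesssim k/\sqrt n$ for all $s_i\in[-1,1]$.*

**(W2)** *In every window, $|\sum_{i\in I}\varphi^{(2p-2)}(\beta_i)|\ge\tau^6k$.*

**(W3)** *For all but at most two $\xi\in\{\pm1\}^R$ with $\max_i|v_i\cdot\xi|\le\lambda$, there are a window, a number $|t|\le\tau^8$ and a $\gamma$-cut $y$ of $(\beta_i+v_i\cdot\xi)_{i\in I}$ at $t$ such that*
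$$\xi_j\Big(o_j+\sum_{i\in I}y_iv_{ij}\Big)\ge0\qquad\text{for all }j\in R.$$

**Proof.** *Step 1: pairing.* Match the input neurons at random into $N=\lfloor n/2\rfloor$ pairs $(l,l')$. A leftover neuron is set to zero. Put
$$D=d(n-d)/n,\qquad a_{il}=(W_{il}-W_{il'})/\sqrt D.$$
A row splits $D+O(1)$ pairs on average. By bounded differences for random permutations, we can fix a matching with $|a_i|^2=1+O(\lambda/\sqrt n)$ for all $i$.

A vector $\xi\in\{\pm1\}^N$ describes the input in which $l$ is active if $\xi_l=1$ and $l'$ is active otherwise. Its overlap with row $i$ is $(d+\sqrt D\,a_i\cdot\xi)/2$, up to $1/2$. So its hidden vector $y$ is a $D^{-1/2}$-cut of $(a_i\cdot\xi)$ at some $t$. Comparing the two outputs in each pair gives
$$\xi_lV_l\ge0\ \text{ for all } l,\qquad\text{where } V=\sum_iy_ia_i.\tag{1}$$
One hidden vector reconstructs at most one input of a given weight. Hence $y$ is nonconstant for all but at most two $\xi$, which we discard.

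*Step 2: a stable mean.* A convex function $f$ with values in $[1,n^3]$ on a cube of radius $r$ varies by a factor at most 4 on some subcube of radius $r/(12\lambda)$.

To see this, take the concentric cubes whose radii are multiples of $s=r/(6\lambda)$. The maximum cannot more than double at every step. So some point $z$ has $f\le2f(z)$ within sup-distance $s$. If $x$ is within $s/2$ of $z$, then $z=\frac23x+\frac13(3z-2x)$, and convexity gives $f(x)\ge f(z)/2$.

Let $h=\sum_ia_i$. Start from the cube with center $\frac\varepsilon2\operatorname{sign}h$ and radius $\varepsilon/4$. Apply the observation in turn to the two functions
$$M_\pm(\zeta)=1+\sum_i(\pm a_i\cdot\zeta-6\lambda)_+.$$
We obtain $\zeta\in[-\varepsilon,\varepsilon]^N$ with $h\cdot\zeta\ge\varepsilon|h|_1/4$, such that both functions grow by a factor at most 4 within sup-distance $\delta=\varepsilon/\lambda^3$ of $\zeta$.

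We work in two *orientations*. In the negative one every $a_i$ is replaced by $-a_i$, while $h$ and $\zeta$ are kept. In either orientation put
$$b_i=a_i\cdot\zeta,\qquad M=1+\sum_i(b_i-6\lambda)_+,\qquad I_0=\{i:b_i\ge-2\lambda\}.$$
For $i\in I_0$ we have $\delta|a_i\cdot\omega|\le(b_i+\delta|a_i\cdot\omega|-6\lambda)_++8\lambda$. Summing, and using stability at $\zeta\pm\delta\omega$, gives
$$\sum_{i\in I'}|a_i\cdot\omega|\lesssim|I'|+M\qquad(I'\subseteq I_0,\ \omega\in[-1,1]^N).\tag{2}$$

*Step 3: a random partial input.* Draw $\xi^*\in\{0,\pm1\}^N$ with independent coordinates, mean $\zeta$, and $P(\xi^*_l=0)=\tau^2$. Let $R_0$ be its zero set and put $z_i=a_i\cdot\xi^*$. Let $G_i$ be a Gaussian with the same mean $b_i$ and the same variance $1+O(\varepsilon^2)$ as $z_i$.

Fix an orientation and $t_0\in[0,4\lambda]$. Put $q_i=Q(t_0-b_i)$ and $\kappa=\sum_iq_i$. Let $f_i$ be functions bounded by $O(1)$, with Lipschitz constants $\lesssim1$, and negligible on $(-\infty,t_0-1/\lambda]$. We claim that with probability at least $1-n^{-0.04}$,
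$$\Big|\sum_if_i(z_i)-\sum_iEf_i(G_i)\Big|\le n^{-0.1}(\kappa+M).\tag{3}$$

Rows outside $I_0$ contribute negligibly in mean square. For $i\in I_0$ we have $P(G_i\ge t_0-2/\lambda)=O(q_i)$. Use (Z) with $x=\lambda^2/\sqrt n$, and omit negligible terms. Then
$$E|f_i(z_i)|=O(q_i),\qquad |Ef_i(z_i)-Ef_i(G_i)|\lesssim q_i/\sqrt n.$$

Suppose $|\operatorname{Cov}(z_i,z_{i'})|\le n^{-1/4}$. Within distance $\lambda$ of its mean, the joint Gaussian density is the product of its marginals times $1+O(\lambda^2n^{-1/4})$. So by (Z), the covariance of $f_i(z_i)$ and $f_{i'}(z_{i'})$ is $\tilde O(n^{-1/4}q_iq_{i'})$.

To count the other pairs, note that $\operatorname{Cov}(z_i,z_{i'})=a_{i'}\cdot\omega/\sqrt D$, where $\omega_l=\sqrt D\,a_{il}\operatorname{Var}\xi_l^*\in[-1,1]$. By (2), each $i$ has $\lesssim n^{-1/4}M$ such partners in $I_0$. Each partner contributes $O(q_i)$. The variance of the sum is thus $\lesssim n^{-1/4}(\kappa+M)^2$, and Chebyshev's inequality proves (3).

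Let $\chi^+$ be the ramp that rises linearly from 0 to 1 on $[t_0-6\tau\lambda,t_0-5\tau\lambda]$. Let $\chi^-$ do the same on $[t_0+5\tau\lambda,t_0+6\tau\lambda]$. Since $(\log Q)'=O(\lambda)$ on $(-\infty,7\lambda]$, we have $E\chi^\pm(G_i)=(1+O(\varepsilon))q_i$ up to a negligible term. We use (3) for four families:

- $f_i=\chi^+$;
- $f_i=b_i\chi^-/\lambda$ if $0\le b_i\le6\lambda$, $f_i=b_i\chi^+/\lambda$ if $-2\lambda\le b_i<0$, and $f_i=0$ otherwise;
- $f_i(z)=\varphi^{(q)}((z-t_0)/\tau)$, for $q=2$ and for $q=4$.

With probability $1-o(1)$, (3) holds for these families, in both orientations, for all $t_0\in\tau^9\mathbb Z\cap[0,4\lambda]$. By Hoeffding's inequality, also with probability $1-o(1)$,
$$|z_i-b_i|\le\lambda,\qquad\sum_{l\in R_0}a_{il}^2=\tau^2+O(\lambda/\sqrt n)\qquad\text{for all }i.$$
Finally, $h\cdot\xi^*+\sum_{l\in R_0}|h_l|$ is at least $-|h|_1$ and has mean at most $(\varepsilon+\tau^2)|h|_1$. By Markov's inequality it is at most $|h|_1/10$ with probability at least $1/12$. Fix $\xi^*$ with all these properties.

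*Step 4: usable thresholds.* Let $\xi\in\{\pm1\}^N$ be a non-discarded completion of $\xi^*$ with $\max_i|a_i\cdot(\xi-\xi^*)|\le2\tau\lambda$. Let $y,t$ be as in Step 1.

If $t\ge0$, take the positive orientation, $Y=\{i:y_i=1\}$ and $\eta=0$. If $t<0$, take the negative orientation, $Y=\{i:y_i=0\}$ and $\eta=h\cdot\zeta/2$, and replace $t$ by $-t$. In both cases $Y$ is nonempty, its indicator is a $D^{-1/2}$-cut at $t\ge0$, and $\sum_ib_i\ge-2\eta$.

By (1), $V\cdot(\zeta-\varepsilon\xi)\le0$. In the positive orientation $V=\sum_Ya_i$. In the negative one $V=h+\sum_Ya_i$, and $h\cdot(\zeta-\varepsilon\xi)\ge\eta$ because $h\cdot\xi\le|h|_1/10$. Using $a_i\cdot\xi\le b_i+2\lambda$, we get in both cases
$$\eta+\sum_{i\in Y}b_i\le3\varepsilon\lambda|Y|.\tag{4}$$
Every $i\in Y$ has $b_i\ge t-2\lambda$, so (4) forces $t\le3\lambda$. Then $Y$ contains all rows with $b_i>6\lambda$, and (4) gives $\eta+M\le3\lambda|Y|$.

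Let $t_0$ be the grid point nearest to $t$. Call it *live* in this orientation. Put
$$I^+=\{i:z_i\ge t_0-5\tau\lambda\},\qquad I=\{i:|z_i-t_0|\le5\tau\lambda\},\qquad k=2\kappa.$$
Then $Y\subseteq I^+\subseteq I_0$. The first family in (3), together with $M\le3\lambda|I^+|$, gives
$$1\le|I^+|\le k,\qquad\eta+M\le3\lambda k.\tag{5}$$

Next, $\chi^-(z_i)\le1_Y(i)\le\chi^+(z_i)$. Rows with $b_i>6\lambda$ are in $Y$, and rows with $b_i<-2\lambda$ are not. So the second family gives $\sum_Yb_i\ge\sum_ib_iq_i-O(\varepsilon\lambda k)$. Combining this with (4), $\sum_ib_i\ge-2\eta$ and $Q(t_0)\le1/2$, we obtain
$$\sum_ib_i\big(q_i-Q(t_0)\big)\le O(\varepsilon\lambda k).$$
Every term is nonnegative. A term with $|b_i|\ge\mu$ is at least $c\mu^2q_i$, because $\varphi/Q$ is bounded below on $[-1,\infty)$. Hence
$$\sum_{|b_i|\ge\mu}q_i=O(\mu\lambda k).$$
The other rows have $q_i=(1+o(1))Q(t_0)$. Their number $m'$ therefore satisfies $m'Q(t_0)=(1+o(1))\kappa$, and so $m'\varphi(t_0)\ge ck$.

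For $q=2,4$ and $s_i^2=\operatorname{Var}G_i+\tau^2=1+O(\varepsilon^2)$, Gaussian convolution gives
$$E\varphi^{(q)}\Big(\frac{G_i-t_0}\tau\Big)=\Big(\frac\tau{s_i}\Big)^{q+1}\varphi^{(q)}\Big(\frac{b_i-t_0}{s_i}\Big).$$
For $|b_i|<\mu$ this equals $\tau^{q+1}\varphi(t_0)(He_q(t_0)+O(\mu\lambda^5))$. For other rows it is $O(\tau^{q+1}\lambda^5q_i)$ or negligible. The sum over all rows is thus $\tau^{q+1}m'\varphi(t_0)(He_q(t_0)+o(1))$.

Since $He_4=He_2^2-4He_2-2$, one of $|He_2(t_0)|$ and $|He_4(t_0)|$ is at least $1/4$. Rows outside $I$ contribute negligibly to the empirical sum. So by (3), for some $p\in\{2,3\}$,
$$\Big|\sum_{i\in I}\varphi^{(2p-2)}\big((z_i-t_0)/\tau\big)\Big|\ge c\tau^5k.\tag{6}$$

*Step 5: heavy columns.* The windows are the live points, of which there are at most $\tau^{-10}$. By (2) and (5), (G) applies to the rows $I$ of each window with $\Gamma\lesssim k$. Let $H$ be the set of columns with $\pi_l>\tau^{-40}/n$ in some window. Then $|H|\le\tau^{30}n$, so $\sum_{l\in H}a_{il}^2=O(\tau^{30})$. By Hoeffding's inequality we can fix signs on $R_0\cap H$ that change each $z_i$ to a value $z_i'$ with $|z_i'-z_i|\le\tau^{10}$.

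Return to the original orientation, so that a negative window has center $-t_0$. Put $R=R_0\setminus H$, $v_i=a_i|_R/\tau$ and $\gamma=1/(\tau\sqrt D)$. Then $|v_i|^2=1+O(\tau^{28})$. For a window with signed center $t_1$, put
$$\beta_i=(z_i'-t_1)/\tau,\qquad o=\sum_{z_i>t_1+5\tau\lambda}v_i.$$

The second part of (W1) follows from (G). In the original orientation, $\tau o$ is the restriction to $R$ of $\sum_{I^+\setminus I}a_i$ for a positive window, and of $h-\sum_{I^+}a_i$ for a negative one. In the latter case $|h|_1\le8\eta/\varepsilon$. So $|o|_1\lesssim k$ by (2) and (5).

Property (W2) follows from (6), since each argument moves by at most $\tau^9$. A vector in (W3) extends to a completion as in Step 4. The rows outside $I$ then contribute exactly $o$, and (1) gives (W3). ∎

For a window put $S=\sum_{i\in I}v_iv_i^T$. We will use
$$|S|^2=\sum_{i,i'\in I}(v_i\cdot v_{i'})^2\lesssim k^2/n.\tag{7}$$
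For the proof, take a standard Gaussian vector $g$ and put $Z=\sum_I\operatorname{sign}(v_i\cdot g)v_i$. Then $EZg^T=\sqrt{2/\pi}\sum_Iv_iv_i^T/|v_i|$. Bessel's inequality bounds its squared norm by $E|Z|^2$, and (W1) applies.

### 7.3 From binary to real inputs

Let $\mathcal H$ consist of the coordinate vectors of $\mathbb R^R$ and all $v_i$. Define the norm $\|u\|=\max_{w\in\mathcal H}|w\cdot u|$. For a window put
$$\sigma_i(u)^2=\sum_lv_{il}^2(1-u_l^2),\qquad\Theta_i(u,t)=\Phi\Big(\frac{\beta_i+v_i\cdot u-t}{\sigma_i(u)}\Big),$$
$$F(u,t)=\frac nk\Big(o+\sum_{i\in I}\Theta_i(u,t)v_i\Big).$$

**Lemma 5.** *Let $\xi\in\{\pm1\}^R$ have independent coordinates and mean $u$, where $\|u\|\le1/2$. For each window and each $j\in R$,*
$$E\sup_{t,y}\Big|\frac nk\Big(o_j+\sum_{i\in I}y_iv_{ij}\Big)-F_j(u,t)\Big|\lesssim1.$$
*The supremum is over real $t$ and $\gamma$-cuts $y$ of $(\beta_i+v_i\cdot\xi)$ at $t$.*

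**Proof.** Split $I$ according to the value of $v_{ij}$. It suffices to show, for any fixed $I'\subseteq I$, that
$$E\sup_{t,y}\Big|\sum_{I'}(y_i-\Theta_i)\Big|\lesssim k/\sqrt n.$$
The sum of the $\Theta_i$ has slope at most $k$ in $t$, so the tolerance of the cut costs only $\gamma k$.

Apply (E) with $\theta_0=c/\gamma$ to $f(\theta)=\sum_{I'}e^{\mathrm i\theta(\beta_i+v_i\cdot\xi)}$. The difference between $Ef$ and the Gaussian transform contributes $O(\gamma k)$. It remains to prove
$$E|f-Ef|\lesssim\min(1,|\theta|)\,k/\sqrt n\qquad(|\theta|\le\theta_0).$$

Let $|\theta|\le\lambda$. Flipping $\xi_l$ changes $f$ by
$$-2\mathrm i\theta\xi_l\sum_{I'}e^{\mathrm i\theta(\beta_i+v_i\cdot\xi)}v_{il}+O(\theta^2\gamma^2k).$$
By (W1), the squared changes sum to $\tilde O(\theta^2k^2/n)$. The Efron–Stein inequality gives the claim.

Let $\lambda\le|\theta|\le\theta_0$. By independence, $|Ee^{\mathrm i\theta(v_i-v_{i'})\cdot\xi}|\le e^{-c\theta^2|v_i-v_{i'}|^2}$. This is negligible unless $v_i\cdot v_{i'}\ge1/2$. By (7) there are $\lesssim k^2/n$ such pairs, so $E|f|^2\lesssim k^2/n$. ∎

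### 7.4 The dimension count

Given vectors $U_j$ (if $p=2$) or symmetric matrices $U_j$ (if $p=3$), define for $f=(f_j)_{j\in R}$
$$\mathcal Tf=\sum_j\langle U_j,\nabla^{p-1}f_j\rangle.$$
All derivatives are in $u$. The next lemma shows that a small hidden layer admits a small test that has a large value on $F$.

**Lemma 6.** *There are a real point $u_*$ with $\|u_*\|\le1/\lambda$ and, for $p=2,3$, a family $(U_j)$ with*
$$|U_j^Tw|\lesssim\rho\qquad(j\in R,\ w\in\mathcal H),\tag{8}$$
*such that every window, with its order $p$, satisfies the following.*

*(a) On the complex domain $\mathcal D=\{\|u-u_*\|\le\tau^8,\ |t|\le1\}$, the map $F$ is holomorphic and*
$$\sum_j|F_j|+\sum_j|\nabla F_j|+|\mathcal TF|\lesssim n.$$

*(b) At real points of $\mathcal D$ with $|t|\le\tau^8$, we have $|\mathcal TF|\ge\tau^7n-\tilde O(\sqrt\rho\,n)$.*

**Proof.** Let $g$ be standard Gaussian in $\mathbb R^R$. Put $g_i=v_i\cdot g/|v_i|$, $r=\lambda^{-2}$ and $u_*=rg$. Each event below holds for all windows together with probability $1-o(1)$, so one $g$ satisfies them all. The first is $\|g\|\le\lambda$.

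*The test.* The Hermite tensor $\mathbf H$ is the symmetric $p$-tensor with $\langle\mathbf H,v^{\otimes p}\rangle=He_p(v\cdot g)$ for unit $v$. It satisfies $E\langle\mathbf H,T\rangle^2=p!\,|T|^2$ for symmetric $T$. Let $X$ be its orthogonal projection onto the span of $v_1^{\otimes p},\dots,v_m^{\otimes p}$. Then
$$E|X|^2\le6m,\qquad E\langle X,T\rangle^2\le6|T|^2\ \text{ for all }T,$$
$$\langle X,v_i^{\otimes p}\rangle=H_i:=|v_i|^pHe_p(g_i)=O(\lambda^3).$$

Let $X_j$ be the slice of $X$ with first index $j$. Let $P_j$ project onto the eigenvectors of $EX_jX_j^T$ with eigenvalue at most $\rho^2$, and let $r_j$ be its corank. Then $\sum_jr_j\le6m/\rho^2=6\rho^2n^2$. Put $U_j=P_jX_j$ if $p=2$, and $U_j=P_jX_jP_j$ if $p=3$. We have $E|U_j^Tw|^2\le\rho^2|w|^2$, so (H) gives (8).

Let $U$ be the tensor with slices $U_j$. Then $H_i-\langle U,v_i^{\otimes p}\rangle=\langle X,T_i\rangle$, where the deterministic tensor $T_i$ has slices $v_{ij}\big(v_i^{\otimes(p-1)}-(P_jv_i)^{\otimes(p-1)}\big)$. By (7) and Cauchy–Schwarz,
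$$\sum_{i\in I}|T_i|^2\le5\gamma^2\sum_j\operatorname{tr}\big((\mathrm{Id}-P_j)S\big)\le5\gamma^2|S|\sum_j\sqrt{r_j}\lesssim\rho k.$$
Cauchy–Schwarz and Markov's inequality now give
$$\sum_{i\in I}\big|H_i-\langle U,v_i^{\otimes p}\rangle\big|\lesssim\sqrt\rho\,k.\tag{9}$$

*Part (a).* On $\mathcal D$ we have $\sigma_i^2=1+O(\lambda^{-2})$, and the argument of $\Phi$ has bounded imaginary part. So $\Theta_i$ is holomorphic and bounded. The gradient and the Hessian of $\sigma_i^2$ have Euclidean norm $O(\gamma)$. Hence, for $s=1,2$,
$$\nabla^s\Theta_i=\psi_{i,s}v_i^{\otimes s}+E_{i,s},\qquad|E_{i,s}|=O(\gamma),$$
where
$$\psi_{i,s}=\sigma_i^{-s}\varphi^{(s-1)}\big((\beta_i+v_i\cdot u-t)/\sigma_i\big)=O(1).$$
By (W1), $\sum_j|F_j|\lesssim n$. The Jacobian of $F$ has norm $O(\frac nk(|S|+\gamma k))\lesssim\sqrt n$, so $\sum_j|\nabla F_j|\lesssim n$.

By duality, (W1) gives $\sum_I|v_i\cdot x|\lesssim k|x|/\sqrt n$ for all $x$. Apply this to $x_j=\langle U_j,G\rangle$ and average over an independent standard Gaussian array $G$. Since $|U|\lesssim\rho n$ by (8), we get
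$$\sum_{i\in I}\Big|\sum_jv_{ij}U_j\Big|\lesssim\rho k\sqrt n.$$
So the terms $E_{i,p-1}$ contribute $\tilde O(\rho n)$ to $\mathcal TF$. With (9), this gives throughout $\mathcal D$
$$\mathcal TF=\frac nk\sum_{i\in I}\psi_{i,p-1}H_i+\tilde O(\sqrt\rho\,n),\tag{10}$$
which completes (a).

*Part (b).* By (H), $\sigma_i(u_*)^2=(1-r^2)|v_i|^2+\tilde O(n^{-1/2})$. So $\sigma_i^2=1-r^2+O(\tau^8)$ on $\mathcal D$. Let $\psi$ be the $(p-2)$-th derivative of the $N(0,1-r^2)$ density. At the points in (b),
$$\sum_I\psi_{i,p-1}H_i=\sum_I\psi(\beta_i+rg_i)He_p(g_i)+O(\tau^8\lambda^3k).$$
By Gaussian integration by parts, the sum on the right has mean $r^p\sum_I\varphi^{(2p-2)}(\beta_i)$. By (W2), this is at least $\lambda^{-6}\tau^6k$ in absolute value.

Hermite expansion shows that functions of $g_i$ and $g_{i'}$ have correlation at most $|Eg_ig_{i'}|$. So the variance of the sum is $O(\sum_{i,i'\in I}|v_i\cdot v_{i'}|)=O(k|S|)\lesssim k^2/\sqrt n$. Chebyshev's inequality gives $|\sum_I\psi_{i,p-1}H_i|\ge\tau^7k$, and (10) proves (b). ∎

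### 7.5 One input against all thresholds

We now prove Theorem 1. The plan is to find a combination of Taylor coefficients of $F$ that agrees closely with $F$ under the test, but has almost all its coordinates bounded on a whole ball.

Let $K=\lceil\lambda\rceil$ and $\ell=\lceil\lambda^2\rceil$. For each window expand $F(u,t)=\sum_\nu t^\nu A_\nu(u)$. By Cauchy's formula, each $A_\nu$ satisfies the bounds of Lemma 6(a). Let $A(u)$ be the matrix with columns $A_0,\dots,A_K$, and put $\mathbf t=(1,t,\dots,t^K)^T$. For $|t|\le\tau^8$, both $F-A\mathbf t$ and $\mathcal T(F-A\mathbf t)$ are negligible.

*Step 1: maximal volume.* A *selection* $\mathcal S$ chooses, for each window, $\ell$ square submatrices of its matrix $A$ with pairwise disjoint row sets. Empty submatrices are allowed and have determinant 1. A selection uses $\lesssim1$ rows in total. For a number $1\le B\lesssim1$, fixed below, put
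$$\Delta_{\mathcal S}(u)=\prod_{\text{submatrices in }\mathcal S}\frac{\text{determinant at }u}{B^{\text{size}}}.$$
There is $1\le T\lesssim1$, independent of $B$, with $|\Delta_{\mathcal S}|\le e^T$ on $\mathcal D$.

Choose $\mathcal S_0$ and a real $u_0$ with $\|u_0-u_*\|\le\tau^8$ that maximize
$$|\Delta_{\mathcal S}(u)|\exp\big(-2T\|u-u_*\|/\tau^8\big).$$
Put $\Delta_0=\Delta_{\mathcal S_0}(u_0)$. Comparison with the empty selection at $u_*$ gives $|\Delta_0|\ge1$ and $\|u_0-u_*\|\le\tau^8/2$. Let $\mathcal B$ be the complex ball $\|u-u_0\|\le\tau^8/(2T)$. By maximality, every selection satisfies
$$|\Delta_{\mathcal S}(u_0)|\le|\Delta_0|,\qquad|\Delta_{\mathcal S}(u)|\le3|\Delta_0|\ \text{ for real }u\in\mathcal B.\tag{11}$$

*Step 2: use of reconstruction.* Draw $\xi$ with independent coordinates and mean $u_0$. With probability $1-o(1)$, (W3) applies to it. By Lemma 5 and Markov's inequality, there is $B_0\lesssim1$, independent of $B$, such that with probability at least $3/4$ the supremum in that lemma is at most $B_0$ for every window and every row selected for it.

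Take a grid of spacing $n^{-2}$ in $[-\tau^8,\tau^8]$. Call a selected row $j$ *large* at a grid point $t$ if $|F_j(u_0,t)|>B_0+1$. Suppose a window has at least $\ell$ large rows at $t$. The probability that $\xi_j=\operatorname{sign}F_j(u_0,t)$ for all of them is at most $(2/3)^\ell$. This is negligible, so we can fix $\xi$ that satisfies the two earlier events and for which no such agreement occurs.

Take the window and threshold that (W3) gives for $\xi$, and let $t$ be the nearest grid point. Moving to $t$ changes each $F_j$ by less than 1. By (W3), every large row has $\xi_j=\operatorname{sign}F_j(u_0,t)$. So fewer than $\ell$ rows are large, and one of the $\ell$ submatrices has none. Let $J$ and $\Lambda$ be its row and column sets. Then
$$|(A(u_0)\mathbf t)_j|\le B_0+2\qquad(j\in J).\tag{12}$$

*Step 3: a bounded combination.* Define
$$c(u)=\frac{\Delta_{\mathcal S_0}(u)}{\Delta_0}\Big(\mathbf t-A_{J\Lambda}(u)^{-1}A_J(u)\mathbf t\Big),\qquad\tilde F(u)=A(u)c(u).$$
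Here $A_J$ consists of the rows $J$. The subtracted vector is padded with zeros outside $\Lambda$, and is zero if $J$ is empty. We need three facts.

1. By Cramer's rule, each $c_\nu$ is a combination of ratios $\Delta_{\mathcal S}/\Delta_0$ whose coefficients have total size $O(1)$. The selections are obtained from $\mathcal S_0$ by exchanging at most one column. This formula also defines $c$ where $A_{J\Lambda}$ is singular.

2. Suppose row $j$ is not selected for this window. The Schur complement formula gives $\tilde F_j=B\sum_{\nu\notin\Lambda}\pm t^\nu\Delta_{\mathcal S_{j\nu}}/\Delta_0$, where $\mathcal S_{j\nu}$ adds row $j$ and column $\nu$ to our submatrix.

3. Each entry of $A_{J\Lambda}(u_0)^{-1}$ equals $\pm\Delta_{\mathcal S}(u_0)/(B\Delta_0)$, where $\mathcal S$ deletes one row and one column. By (11) it is at most $1/B$ in absolute value. So (12) gives $|c(u_0)-\mathbf t|_1\le(K+1)^2(B_0+2)/B$.

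Recall that $|\mathcal TA_\nu|\lesssim n$. By the third fact, $B\lesssim1$ can be fixed in advance so large that, at $u_0$,
$$\Big|\mathcal TF-\sum_\nu c_\nu\mathcal TA_\nu\Big|\le\tau^7n/2.\tag{13}$$

*Step 4: bounded functions have a small test.* Call a holomorphic function $f$ on $\mathcal B$ *$L$-tame* if $|f|\lesssim Le^T$ on $\mathcal B$ and $|f|\lesssim L$ at its real points. By (11) and the first two facts, all $c_\nu$ are 1-tame, and so is $\tilde F_j$ for every unselected $j$. The remaining $\tilde O(1)$ functions $\tilde F_j$ are $n$-tame, since the entries of $A$ are $\tilde O(n)$.

We claim that an $L$-tame function satisfies, at $u_0$,
$$|\langle U_j,\nabla^{p-1}f\rangle|\lesssim\rho L,\qquad\text{and}\qquad|U_j\nabla f|\lesssim\rho L\ \text{ if }p=3.\tag{14}$$

Restrict $f$ to a complex line through $u_0$ with a real direction, and rescale its intersection with $\mathcal B$ to the unit disc. In either half-disc, the arc has harmonic measure $O(|z|)$ as seen from $z$. Since $\log|f|$ is subharmonic, $|f|\lesssim L$ for $|z|\le1/(2T)$. Cauchy's estimates and polarization give, for real $x,x'$,
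$$|x\cdot\nabla f|\lesssim L\|x\|,\qquad|x^T\nabla^2f\,x'|\lesssim L\|x\|\,\|x'\|.$$

For $p=2$ take $x=U_j$ and use (8). For $p=3$ write $\langle U_j,\nabla^2f\rangle=E\,g'^T\nabla^2f\,U_jg'$ with a fresh standard Gaussian $g'$. Since $|\mathcal H|\le2n^2$, we have $E\|g'\|^2\lesssim1$ and, by (8), $E\|U_jg'\|^2\lesssim\rho^2$. This proves the first bound in (14). The second follows because $\|U_jx\|\lesssim\rho$ for every Euclidean unit vector $x$.

*Step 5: conclusion.* Summing (14) over the coordinates of $\tilde F$ gives $|\mathcal T\tilde F|\lesssim\rho n$ at $u_0$. By the product rule, (14) for the $c_\nu$, and Lemma 6(a),
$$\Big|\mathcal T\tilde F-\sum_\nu c_\nu\mathcal TA_\nu\Big|\lesssim\rho\sum_{\nu\le K}\sum_j\big(|A_{j\nu}|+|\nabla A_{j\nu}|\big)\lesssim\rho n.$$
Together with (13), this gives $|\mathcal TF(u_0,t)|\le\tau^7n/2+\tilde O(\rho n)$. Lemma 6(b) now forces $\sqrt\rho\gtrsim\tau^7$. Hence $m=\rho^4n^2\gtrsim n^2$, which is Theorem 1. ∎

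### 7.6 Random weights

We prove Proposition 2. Constant inputs are trivially reconstructed. Fix any other $x$, and indices with $x_j=1$ and $x_l=0$.

Let $Z$ be the overlap of $x$ with a random $(d-1)$-subset of the other $n-2$ coordinates. Its law depends only on the weight of $x$, and its variance is at most $n/4$. By Chebyshev's inequality, some value has probability at least $1/(4\sqrt n)$. Take that value as $t_y-1$. Then
$$E(W_{ij}-W_{il})y_i=\frac{d(n-d)}{n(n-1)}P(Z=t_y-1)\ge\frac{\alpha}{8\sqrt n}.$$
By Hoeffding's inequality, $(W^Ty)_j\le(W^Ty)_l$ has probability at most $e^{-m\alpha^2/(128n)}\le e^{-n}$. There are at most $n^22^n$ triples $(x,j,l)$. So with probability $1-o(1)$, for every input all active coordinates strictly outscore all inactive ones, and both models reconstruct it. ∎

### 7.7 Sparse weights

We prove Theorem 3. Identify rows and inputs with sets. The *degree* of a coordinate is the number of rows containing it, and its *score* is its entry in $W^Ty$.

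*Construction.* Let the coordinates be $\mathbb Z_n$ and put $b=\lceil\sqrt n\rceil$. Every residue is a difference of two elements of
$$S=\{0,\dots,b-1\}\cup\{b,2b,\dots,b^2\}.$$
Let $L=\{0,\dots,2d-4\}$. Since $|S+L|\le2b(2d-3)<n$, we can translate $S$ so that $0\notin S+L$.

For every $j\in\mathbb Z_n$, every $s\in S$ and every $(d-1)$-subset $T$ of the block $j+s+L$, include the row $\{j\}\cup T$, keeping repetitions. There are at most $2bn\binom{2d-3}{d-1}\le4^dn^{3/2}$ rows. By translation invariance, all coordinates have the same degree $\Delta$.

The thresholds $(t_y,t_x)=(1,\Delta)$ reconstruct $x$ unless, for some $l\notin x$, every row containing $l$ meets $x$. The thresholds $(d,1)$ reconstruct $x$ unless, for some $j\in x$, no row containing $j$ lies inside $x$.

Suppose both fail. The coordinates $j$ and $l$ share a block $j+s+L=l+s'+L$. It has $2d-3$ elements, so either $d-1$ of them are inside $x$ or $d-1$ are outside. The first case contradicts the choice of $j$, and the second contradicts the choice of $l$.

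*Lower bound.* Let $N(j)$ be the set of other coordinates that share a row with $j$. Let $j$ have the minimum degree $\delta$, and take any $l\ne j$. Let $x$ be the complement of $N(j)\cup\{l\}$.

Rows containing $j$ have overlap 1, and $j$ must outscore $l$. So $t_y\le1$, and fewer than $\delta$ rows containing $l$ meet $x$. It follows that $|N(l)|\le|N(j)|+d\delta\le2d\delta$. Thus every neighborhood has size at most $2d\delta$.

Now suppose two distinct coordinates $j,l$ share no row and have disjoint neighborhoods. Name them so that $\deg l\ge\deg j$, and take $x=\{j\}\cup N(l)$. If $t_y>1$, then $j$ has score zero. If $t_y\le1$, then $l$ has score $\deg l\ge\deg j$, because $d\ge2$. In both cases $x$ is not reconstructed.

The graph of neighborhoods therefore has diameter at most 2, which gives $n\le1+(2d\delta)^2$. Finally, $m\ge n\delta/d\ge n\sqrt{n-1}/(2d^2)$. ∎
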